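# A Short Proof of the FrugalML Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

FrugalML learns how to combine paid prediction APIs under a budget. Its main theorem, due to Chen, Zaharia and Zou, bounds the training time, accuracy loss and cost of the learned strategy, and its proof passes through fifteen lemmas. We give a proof in three short steps. The main step rounds each threshold of an optimal strategy up to a grid and then calls the add-on service less often, which pays for discretization and for cost uncertainty at once. We use a streamlined training algorithm whose running time has no exponential term, and our accuracy bound has explicit constants that do not depend on prices or budget. The same steps also cover the original search procedure. Two examples show that the printed algorithm needs a repair and that the constant hidden in the printed bound must grow with the number of labels.

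## 1 Introduction

A user of prediction APIs can save money by asking a cheap service first and paying for a second answer only when the first looks doubtful. FrugalML [1] learns such a strategy from $N$ labeled samples, for $K$ services, $L$ labels, a budget $b$ and a grid parameter $M$. Its guarantee [1, Theorem 3] assumes that conditional accuracies are $\gamma$-Lipschitz in the thresholds. It says that training takes time

$$O(NMK^2+K^3M^3L+M^LK^2),\tag{1.1}$$

and that with probability $1-\epsilon$ the learned strategy has expected cost at most $b$ and accuracy within

$$O\left(\sqrt{\frac{\log(1/\epsilon)+\log M+\log K+\log L}{N}}+\frac{\gamma}{M}\right)\tag{1.2}$$

of the optimum. (We read the printed $\log\epsilon$ as $\log(1/\epsilon)$.)

Much of the original proof studies how optimal values vary with the budget. It establishes Lipschitz continuity for one label, then for one base service, then for the whole problem, and carries errors through two interpolations. Our main proof needs none of this. We write down one strategy that is feasible for the estimated problem and almost as accurate as the optimum.

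The printed theorem needs two qualifications, both justified in Section 4. First, the constant in (1.2) must depend on $L$, whatever the algorithm. Second, the printed algorithm can fail to return a strategy, so the theorem can only be proved for a corrected algorithm.

**Contributions.**

1. We prove (1.1), (1.2) and the budget constraint under the original hypothesis, for the original strategy class, and for every $\gamma\ge0$, $M\ge1$ and feasible $b$ (Theorem 4). The algorithm keeps the original outline (estimation, one subproblem per base service, a master problem over two bases) with simpler subroutines.
2. We apply the same argument to the budget-grid search of [1], repaired and run on our estimates (Theorem 5).
3. We show that for $M\ge L$ the dependence of our constant on $L$ is optimal up to a logarithmic factor (Proposition 6).

**Related Work.** **API selection:** The model, the split into master problem and subproblems, and the observation that two base services suffice come from [1]. We know of no other proof of its theorem. Later work studies different strategy classes [2, 3] or first-order conditions for cascade thresholds [4].

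**Learning under constraints:** Tightening an empirical constraint to secure the true one is standard [5]. The closest argument to ours is that of Pacchiano et al. [6] for constrained bandits. They overestimate costs and mix the optimal policy with a safe action, at a price inversely proportional to the slack in the constraint. We mix separately for each base and label, which avoids that price and also absorbs the rounding of thresholds.

**Knapsack algorithms:** Our subproblem solver is the classical dynamic program over rounded profits [7, 8]. Charalampakos et al. [9] use a similar program to choose per-class cascade thresholds.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Running times count arithmetic operations.

**MLaaS Market.** A random input $x$ has true label $y(x)\in[L]$. Service $i\in[K]$ charges $c_i\ge0$ and returns a label $y_i(x)$ and a score $q_i(x)\in[0,1]$. Its reward is $r^i=\mathbb 1\{y_i=y\}$. We assume $b\ge\min_i c_i$, since otherwise no strategy is feasible.

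**Strategies.** A strategy $s=(\mathbf p,\mathbf Q,\mathbf P)$ calls a *base* service $i$ with probability $\mathbf p_i$. Suppose the base returns label $\ell$. If $q_i<\mathbf Q_{i\ell}$, where $\mathbf Q_{i\ell}\in[0,1]$, the strategy draws an *add-on* service $j$ with probability $\mathbf P_{i\ell j}$ and returns $y_j$. Otherwise it returns $\ell$. As in [1, (B.1)], drawing $j=i$ keeps the base's answer at no further cost.

Let $E_{i\ell}(t)$ be the event $\{y_i=\ell,\ q_i<t\}$, and put

$$a_i=\mathbb E[r^i],\quad A_{i\ell}=\Pr[y_i=\ell],\quad F_{i\ell}(t)=\Pr[E_{i\ell}(t)],\quad G_{i\ell j}(t)=\mathbb E\big[(r^j-r^i)\mathbb 1_{E_{i\ell}(t)}\big].$$

By linearity of expectation, the accuracy and expected cost of $s$ are

$$
\begin{aligned}
R(s)&=\sum_i\mathbf p_i\Big(a_i+\sum_\ell\sum_{j\ne i}\mathbf P_{i\ell j}\,G_{i\ell j}(\mathbf Q_{i\ell})\Big),\\
C(s)&=\sum_i\mathbf p_i\Big(c_i+\sum_\ell\sum_{j\ne i}\mathbf P_{i\ell j}\,c_j\,F_{i\ell}(\mathbf Q_{i\ell})\Big).
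\end{aligned}\tag{2.1}
$$

**Lipschitz Hypothesis.** We adopt the hypothesis of [1, Theorem 3]. The accuracy of each service, conditioned on the base and on whether its score falls below the threshold, is $\gamma$-Lipschitz in each entry of $\mathbf Q$ wherever it is defined.

Setting all entries but $\mathbf Q_{i\ell}=t$ to zero shows that $\mathbb E[r^j\mid E_{i\ell}(t)]$ is $\gamma$-Lipschitz in $t$. We use only the following consequence:

$$\varphi_{i\ell j}=G_{i\ell j}/F_{i\ell}\ \text{ is $2\gamma$-Lipschitz, with values in $[-1,1]$, on }\{t:F_{i\ell}(t)>0\}.\tag{2.2}$$

## 3 Thinning: a Direct Approach to the FrugalML Guarantee

This section states the three steps and the theorem. Proofs are in Appendix B. Fix $\epsilon\in(0,1)$ and set

$$T=\Big\{\frac1M,\frac2M,\dots,1\Big\},\qquad \delta=\sqrt{\frac{\ln(6K^2LM/\epsilon)}{N}}.$$

A *grid strategy* has all its thresholds in $T$. Let $\hat a,\hat A,\hat F,\hat G$ be the sample averages corresponding to $a,A,F,G$.

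**Definition 1.** For $t\in T$, let $U_{i\ell}(t)=\big(\sqrt{\hat F_{i\ell}(t)}+\delta\big)^2$. The estimated accuracy $\hat R(s)$ and estimated cost $\hat C(s)$ of a grid strategy are given by (2.1) with $\hat a,\hat G,U$ in place of $a,G,F$.

Estimation errors will be measured by

$$d_{i\ell}=4\delta\sqrt{A_{i\ell}}+4\delta^2,\qquad \Delta=4\delta\sqrt L+4\delta^2L.$$

Since $\sum_\ell A_{i\ell}=1$, Cauchy–Schwarz gives $\sum_\ell d_{i\ell}\le\Delta$.

**Lemma 1.** *With probability at least $1-\epsilon$, both of the following hold.*

1. *$0\le U_{i\ell}(t)-F_{i\ell}(t)\le d_{i\ell}$ for all $i$, $\ell$ and $t\in T$.*
2. *Every grid strategy $s$ has $C(s)\le\hat C(s)$ and $|\hat R(s)-R(s)|\le\frac32\Delta$.*

### 3.1 Thinning the Optimal Strategy

An optimal strategy need not lie on the grid, and overestimating its cost may push it over budget. One operation deals with both problems. We round each threshold $t$ up to a grid point $t'$ and multiply the probability of each add-on call by $F_{i\ell}(t)/U_{i\ell}(t')$.

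**Lemma 2.** *Assume (2.2). On the event of Lemma 1, for every strategy $s$ there is a grid strategy $s'$ with*

$$\hat C(s')=C(s),\qquad R(s')\ge R(s)-\frac{2\gamma}{M}-\Delta.$$

*The two strategies have the same $\mathbf p$, and the cost identity holds for each base separately.*

### 3.2 A Practical Algorithm

It remains to maximize $\hat R$ subject to $\hat C\le b$. A *rule* for $(i,\ell)$ consists of a threshold $t\in T$ and a distribution $\pi$ on $[K]$. Its *cost* is $U_{i\ell}(t)\sum_{j\ne i}\pi_jc_j$. Its *gain* is $\sum_{j\ne i}\pi_j\hat G_{i\ell j}(t)$, which is at most $\hat A_{i\ell}$. A rule with $\pi_i=1$ has cost and gain zero.

> **Algorithm 1 (gain grid).** Let $B=\lceil\sqrt{NM}\rceil$.
>
> 1. Compute $\hat a,\hat A$, and compute $\hat G,U$ on $T$.
> 2. For all $i,\ell$ and integers $0\le k\le B\hat A_{i\ell}$, find the least cost $w_{i\ell}(k)$ of a rule with gain at least $k/B$ ($\infty$ if there is none).
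> 3. *Subproblems.* For all $i$ and integers $0\le k\le B$, compute $w_i(k)=c_i+\min\{\sum_\ell w_{i\ell}(k_\ell):\sum_\ell k_\ell=k\}$. If it is finite, record the point $z_{ik}=(w_i(k),\ \hat a_i+k/B)$.
> 4. *Master problem.* Consider the recorded points and all convex combinations of two of them with different bases. Among those with first coordinate at most $b$, choose the highest.
> 5. Return the strategy $\hat s$ with the chosen bases, weights and rules. Unused bases get arbitrary rules.

**Lemma 3.** *Algorithm 1 runs in time $O(NMK^2+K^3M^2L)$. Its output satisfies $\hat C(\hat s)\le b$, and $\hat R(\hat s)\ge\hat R(s')-L/B$ for every grid strategy $s'$ with $\hat C(s')\le b$.*

The three lemmas combine to give the guarantee.

**Theorem 4.** *Assume the Lipschitz hypothesis. Given $N$ i.i.d. samples, Algorithm 1 runs in time $O(NMK^2+K^3M^2L)$. With probability at least $1-\epsilon$, its output satisfies $C(\hat s)\le b$ and*

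$$R(\hat s)\ \ge\ R(s^*)-\Big(17\sqrt L+\frac{L}{\sqrt M}\Big)\sqrt{\frac{\ln(6K^2LM/\epsilon)}{N}}-\frac{2\gamma}{M}$$

*for every strategy $s^*$ with $C(s^*)\le b$.*

The running time is within (1.1). The loss has the form (1.2), with a leading constant of at most $18L$ in general and at most $18\sqrt L$ when $M\ge L$.

Lemmas 1 and 2 do not depend on the solver. They therefore also apply to the search of [1], which Appendix A restates with its repairs as Algorithm 2.

**Theorem 5.** *Assume the Lipschitz hypothesis. Let $M\ge2$, and let $\kappa$ be the smallest positive price. Algorithm 2 runs in time (1.1). With probability at least $1-\epsilon$, its output satisfies $C(\hat s)\le b$ and*

$$R(\hat s)\ \ge\ R(s^*)-17\delta\sqrt L-\frac{2\gamma+10L\|\mathbf c\|_\infty/\kappa}{M}$$

*for every strategy $s^*$ with $C(s^*)\le b$.*

The original proof incurs factors of the same kind: its Lemma 14 has the constant $(1+\gamma)/\min_{j\ne k}c_j$, and its Theorem 16 has the term $\gamma L/M$. The proof of Theorem 4 does not use Theorem 5.

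## 4 Examples

We now justify the two qualifications made in the introduction.

**Effect of the Number of Labels.** No algorithm achieves (1.2) with a constant independent of $L$.

**Proposition 6.** *Let $K=2$, $L=4N$, $c_1=c_2=1$ and $b=2$. For every learning algorithm there is a distribution, satisfying the Lipschitz hypothesis with $\gamma=3$, on which the accuracy loss is at least $1/24$ with probability at least $1/8$.*

Take $M=L$ and $\epsilon=1/10$. The expression inside (1.2) is then of order $\sqrt{\log L/L}$, so its constant must be $\Omega(\sqrt{L/\log L})$. Theorem 4 gives $18\sqrt L$.

**Failure of the Printed Algorithm.** Algorithm 1 of [1] interpolates the best accuracy $g_i(\beta)$ of base $i$ at budget $\beta$, and sets $g_i(\beta)=0$ for $\beta\le c_i$. It then maximizes $p_1g_{i_1}(b_1/p_1)+p_2g_{i_2}(b_2/p_2)$ subject to $p_1+p_2=1$ and $b_1+b_2\le b$. An unaffordable base thus acts as a free abstention.

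Take two services priced $1$ and $2$, the first always wrong and the second always right. Let $b=3/2$ and $M\ge8$. Then $g_1(\beta)\le\beta/3$, because $\min\{1,(\beta-1)/2\}\le\beta/3$ and interpolation preserves this bound. On the other hand, $g_2=1$ at a grid point in $(2,5/2]$. So the ratio $g_i(\beta)/\beta$ is largest only when $i=2$ and $\beta>2$, and every optimum spends the whole budget there.

This covers at most three quarters of the queries and leaves budget zero for the rest. Line 5 of the printed algorithm then has no feasible solution, however large $N$ is.

## 5 Conclusion and Open Problems

The FrugalML guarantee follows from a binomial tail bound, one thinned strategy and a knapsack table. The argument does not need continuity in the budget, and it removes the $M^L$ term from the running time. We leave open whether the constant $O(\sqrt L)$ can be attained for $M$ much smaller than $L$ within the running time of Theorem 4.

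## A Algorithm Subroutines

This appendix is needed only for Theorem 5. The procedure below follows lines 2–6 of [1, Algorithm 1] and their subroutines, applied to the estimates of Definition 1.

> **Algorithm 2 (budget grid).** Let $h=2\|\mathbf c\|_\infty/M$. Given a base $i$ and a budget $\beta\in[c_i,Mh]$, the *subproblem solver* cuts $\beta-c_i$ into $M$ equal units. It tries every allocation of these units to the labels, giving each label the rule of largest gain whose cost fits its share, and keeps the best.
>
> 1. For each $i$, run the solver at $c_i$ and at the multiples of $h$ in $(c_i,Mh]$. Interpolate the resulting estimated accuracies linearly to obtain $\tilde g_i$.
> 2. Maximize $\sum_i\mathbf p_i\tilde g_i(\beta_i)$ subject to $\sum_i\mathbf p_i\beta_i\le b$ and $\beta_i\in[c_i,Mh]$, with $\mathbf p$ a distribution on at most two bases.
> 3. Run the solver at the chosen budgets and return the resulting strategy.

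The printed search is repaired in three places:

- Budgets below $c_i$ are excluded, and the value at $c_i$ is not forced to zero.
- A base cannot be chosen twice, since a strategy has only one set of rules for it.
- A label's spending is weighted by its frequency, as (2.1) requires.

## B Missing Proofs

### B.1 Helpful Lemmas

The only outside result we use is the Chernoff bound [11, Theorem 1]. Let $\hat\mu$ be the frequency of an event of probability $\mu$ in $N$ independent trials. Then $\Pr[\hat\mu\ge v]$ for $v\in[\mu,1]$, and $\Pr[\hat\mu\le v]$ for $v\in[0,\mu]$, are at most $e^{-N\,\mathrm{kl}(v,\mu)}$, where

$$\mathrm{kl}(v,\mu)=v\ln\frac v\mu+(1-v)\ln\frac{1-v}{1-\mu}.$$

**Lemma 7** (Okamoto [10]). *$\Pr\big[|\sqrt{\hat\mu}-\sqrt\mu|>\delta\big]\le2e^{-N\delta^2}$.*

*Proof.* We may assume $0<\mu<1$. Applying $\ln u\ge1-1/u$ to $u=\sqrt{v/\mu}$ and to $u=(1-v)/(1-\mu)$ gives

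$$\mathrm{kl}(v,\mu)\ge(2v-2\sqrt{v\mu})+(\mu-v)=(\sqrt v-\sqrt\mu)^2.$$

Now take $\sqrt v=\sqrt\mu\pm\delta$. If this lies outside $[0,1]$, the corresponding tail is empty. ∎

**Lemma 8.** *Let $z$ be a convex combination of finitely many points in the plane. Some convex combination of at most two of them has the same first coordinate as $z$ and is at least as high.*

*Proof.* Move $z$ straight up to the boundary of the convex hull. It lands on an edge or a vertex. ∎

### B.2 Proof of Lemma 1

Apply Lemma 7 to the events $\{r^i=1\}$, $E_{i\ell}(t)$ and $E_{i\ell}(t)\cap\{r^j=1\}$, for $t\in T$. There are at most $3K^2LM$ of them. So with probability at least $1-\epsilon$ they all satisfy $|\sqrt{\hat\mu}-\sqrt\mu|\le\delta$, and hence $|\hat\mu-\mu|\le2\delta\sqrt\mu+\delta^2$.

In particular $\sqrt F\le\sqrt U\le\sqrt F+2\delta$. Squaring and using $F_{i\ell}\le A_{i\ell}$ gives part 1. Then $C\le\hat C$ by (2.1).

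Each $G_{i\ell j}(t)$ is a difference of the probabilities of two listed events, both at most $A_{i\ell}$. Hence $|\hat G_{i\ell j}(t)-G_{i\ell j}(t)|\le d_{i\ell}$. Also $|\hat a_i-a_i|\le\delta(\sqrt{\hat a_i}+\sqrt{a_i})\le2\delta$. By (2.1), $|\hat R-R|\le2\delta+\Delta\le\frac32\Delta$. ∎

### B.3 Proof of Lemma 2

Keep $\mathbf p$. Fix $(i,\ell)$ and drop these indices. Let $t$ be the threshold of $s$, and let $t'$ be the least point of $T$ with $t'\ge t$, so that $t'-t\le1/M$. Give $s'$ the threshold $t'$ and the add-on probabilities

$$\mathbf P'_j=\theta\,\mathbf P_j\quad(j\ne i),\qquad\text{where }\theta=\frac{F(t)}{U(t')},$$

with the remaining probability on $j=i$. This is valid because $F(t)\le F(t')\le U(t')$ and $U(t')>0$. Since $\mathbf P'_jU(t')=\mathbf P_jF(t)$ for $j\ne i$, the costs $\hat C(s')$ and $C(s)$ agree term by term.

If $F(t)>0$, then (2.2) and Lemma 1 give

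$$G_j(t)-\theta G_j(t')=F(t)\big[\varphi_j(t)-\varphi_j(t')\big]+\theta\,\varphi_j(t')\big[U(t')-F(t')\big]\le\frac{2\gamma A_{i\ell}}{M}+d_{i\ell}.$$

If $F(t)=0$, the left side is zero and the bound still holds. Multiply by $\mathbf p_i\mathbf P_{i\ell j}$ and sum over $i$, $\ell$ and $j\ne i$. This gives $R(s)-R(s')\le2\gamma/M+\Delta$. ∎

### B.4 Proof of Lemma 3

*Feasibility.* Line 4 has a candidate, namely $z_{i0}=(c_i,\hat a_i)$ for a cheapest service $i$. By construction, $\hat C(\hat s)$ is the first coordinate of the chosen point, and $\hat R(\hat s)$ is at least its height.

*Accuracy.* Let $s'$ be a grid strategy with base weights $\mathbf p$ and $\hat C(s')\le b$. Round the gain of its rule for $(i,\ell)$ down to a multiple $k_{i\ell}/B$ of $1/B$, taking $k_{i\ell}=0$ if the gain is negative. That rule costs at least $w_{i\ell}(k_{i\ell})$.

Put $k_i=\sum_\ell k_{i\ell}\le B$. The point $\sum_i\mathbf p_iz_{ik_i}$ then has first coordinate at most $b$ and height at least $\hat R(s')-L/B$. It uses one point per base, so by Lemma 8 some candidate in line 4 is at least as good.

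*Time.* Line 1 takes $O(NMK^2+K^2LM)$. For each base there are at most $B$ pairs $(\ell,k)$ with $k\ge1$, since $\sum_\ell\hat A_{i\ell}=1$.

In line 2, $w_{i\ell}(0)=0$. For fixed $(i,\ell,t)$, the (cost, gain) pairs of the rules form the convex hull of $K$ points, whose edges can be listed in time $O(K^2)$. One scan of the edges finds the leftmost point of height at least $k/B$. So line 2 takes $O(K^3LM+K^2MB)$.

In line 3, add the labels one at a time, keeping the least cost for each total $k\le B$. A label with $n\ge1$ positive values of $k_\ell$ takes time $O(nB)$, and a label with none is skipped. So line 3 takes $O(KB^2+KL)$.

Line 4 examines $O(K^2B^2)$ points and segments, each in constant time. Since $B^2\le4NM$ and $MB\le M^2+B^2$, the total is $O(NMK^2+K^3M^2L)$. ∎

### B.5 Proof of Theorem 4

Lemma 3 gives the running time. On the event of Lemma 1, we have $C(\hat s)\le\hat C(\hat s)\le b$. Apply Lemma 2 to $s^*$ to obtain $s'$ with $\hat C(s')\le b$. Lemmas 1, 3, 1 and 2, in that order, give

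$$
\begin{aligned}
R(\hat s)&\ge\hat R(\hat s)-\tfrac32\Delta\ \ge\ \hat R(s')-\frac LB-\tfrac32\Delta\\
&\ge R(s')-\frac LB-3\Delta\ \ge\ R(s^*)-\frac LB-4\Delta-\frac{2\gamma}{M}.
\end{aligned}
$$

We have $L/B\le L\delta/\sqrt M$, because $\delta\ge1/\sqrt N$. If $\delta\sqrt L\le1/16$, then $4\Delta\le17\delta\sqrt L$ and the claim follows. Otherwise $17\delta\sqrt L>1$ and the accuracy bound is trivial. ∎

### B.6 Proof of Theorem 5

The output satisfies $\hat C(\hat s)\le b$ by construction. We show that the argument of B.5 holds with $10L\|\mathbf c\|_\infty/(\kappa M)$ in place of $L/B$.

*Accuracy.* For $\beta\ge c_i$, let $\hat g_i(\beta)$ be the largest $\hat R$ of a grid strategy with sole base $i$ and $\hat C\le\beta$. Since $\hat G\le\hat F\le U$, moving probability from paid add-ons to $j=i$ loses at most $1/\kappa$ in gain per unit of cost saved. This has two consequences:

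- The nondecreasing function $\hat g_i$ is $1/\kappa$-Lipschitz.
- The subproblem solver is within $Lh/\kappa$ of $\hat g_i$, because rounding a label's spending down to whole units removes at most $h$.

The interpolation points are at most $h$ apart, so $|\tilde g_i-\hat g_i|\le(L+1)h/\kappa$.

Let $\beta_i$ be the estimated cost of $s'$ given base $i$. By Lemma 2 it equals a true cost, so it lies in $[c_i,Mh]$. By Lemma 8, the optimum in line 2 is at least

$$\sum_i\mathbf p_i\tilde g_i(\beta_i)\ge\hat R(s')-(L+1)h/\kappa.$$

Passing from $\tilde g$ back to $\hat g$ at the chosen budgets loses at most $(L+1)h/\kappa$, and line 3 loses at most $Lh/\kappa$. The total loss is at most $(3L+2)h/\kappa\le10L\|\mathbf c\|_\infty/(\kappa M)$.

*Time.* The solver is called $O(KM)$ times. Each call finds $L(M+1)$ best rules, in time $O(MK^2)$ each, as in B.4. It then examines all allocations in time of order

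$$L\binom{M+L-1}{L-1}=LM^{L-1}\prod_{k=1}^{L-1}\Big(\frac1k+\frac1M\Big)=O(M^{L-1}),$$

since the factors with $k\ge3$ are at most $5/6$. Once the bases and a linear piece of each $\tilde g_i$ are fixed, line 2 is a linear program of constant size in $\mathbf p_i$ and $\mathbf p_i\beta_i$. There are $O(K^2M^2)$ such programs. Adding the estimation time gives (1.1). ∎

### B.7 Proof of Proposition 6

We adapt the standard no-free-lunch argument to meet the Lipschitz hypothesis. Draw $u\in[2N]$ and $q\in[0,1]$ uniformly and independently. Both services report the score $q$. Service 1 predicts $2u-1$ and service 2 predicts $2u$.

Fix $\sigma\in\{1,2\}^{2N}$. If $q\in[1/3,2/3]$, service $\sigma_u$ is right. Otherwise a fair coin decides which service is right.

*The hypothesis holds.* Fix a base, and condition on its score being below the threshold, or on the complement. For each $u$ this confines $q$ to an interval $I_u$ with an endpoint at $0$ or $1$. Service $j$ then has accuracy $\frac12+\frac{X}{2Y}$, where

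$$Y=\sum_u|I_u|,\qquad X=\sum_u\pm\,\big|I_u\cap[\tfrac13,\tfrac23]\big|,$$

with sign $+$ exactly when $\sigma_u=j$. Both $X$ and $Y$ are piecewise linear and 1-Lipschitz in each threshold, and $|X|\le Y$. If $Y\le1/3$, then $X=0$. Otherwise each partial derivative of $X/(2Y)$ is at most $1/Y\le3$ in absolute value.

*The loss is large.* Every strategy is feasible. Given $u$, its accuracy lies in $[1/3,2/3]$. The value $2/3$ is attained for all $u$ by using base 1 and calling service 2 exactly when $\sigma_u=2$.

Now draw $\sigma$ uniformly. At least half of the values of $u$ are absent from the sample. For each of these, $\sigma_u$ remains uniform given the sample, so the learner's expected accuracy is $1/2$. The loss $Z\in[0,1/3]$ therefore satisfies

$$\frac1{12}\le\mathbb E[Z]\le\frac1{24}+\frac13\Pr\Big[Z\ge\frac1{24}\Big].$$

So $\Pr[Z\ge1/24]\ge1/8$ on average over $\sigma$, and hence for some fixed $\sigma$. ∎
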